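# Where cooperation between oscillatory and excitable units ends: a sharp universal noise threshold for mean-field active rotators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider infinitely many globally and sinusoidally coupled active rotators under Gaussian white noise of intensity $D$. Natural frequencies and non-negative coupling strengths follow an arbitrary joint distribution with finite mean coupling $K_0$. Without any closure approximation, we prove that for $D\ge K_0/2$ the mean-field equation has exactly one stationary state and that this state attracts every solution. This holds for every excitability and every coupling-frequency correlation. For $D>K_0/2$ the convergence is exponential, with constants that depend only on $D$ and $K_0$. The bound is optimal: for every $D<K_0/2$, some population of excitable and self-oscillatory units has a solution whose mean field never settles. The proof rests on a sharp nonequilibrium inequality. However strongly a noisy rotator is driven, its time-integrated response along an additional field never exceeds the resonant response of a free rotator.

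## 1 Introduction

Rhythms in neuronal and cardiac tissue are produced by noisy and dissimilar cells, some of them pacemakers and others merely excitable [1,2]. A minimal description is the active rotator model of Shinomoto and Kuramoto [3]. In this model disorder can create order: noise [3–5] or a spread of frequencies [6] can make a resting population fire in synchrony. For pure oscillators, correlations between frequencies and couplings can make the synchronization transition explosive [7,8].

Sonnenschein, Peron, Rodrigues, Kurths and Schimansky-Geier [9] combined these ingredients. Within a Gaussian approximation they found that positive coupling-frequency correlations produce collective excitability and bistability in a mixed population, while both kinds of mismatch impede synchronization. They also noted that, for identical frequencies and no excitability, the critical noise intensity is half the mean coupling strength. Can excitability, heterogeneity and correlation be arranged so that collective behavior survives stronger noise than that?

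Exact thresholds are available when the model has extra structure. Without excitability the uniform distribution is stationary, and its stability can be studied linearly [10,11] and globally [12,13]. When all frequencies vanish there is a free energy, and one can use that the equilibrium susceptibility of a rotator is largest at zero field [14,15]. A mixed population has neither property.

Beyond these cases, the rigorous results closest to ours are perturbative. Giacomin, Pakdaman, Pellegrin and Poquet [16] treat weak local dynamics, and coupling methods give contraction for weak interaction [17]. For identical units, Bertoli, Goddard and Pavliotis [18] prove uniqueness of the stationary state at sufficiently large noise. They also find that the pinning field raises the critical coupling at second order in its strength.

We show that the answer is negative for all parameters of the mean-field model. If $D\ge K_0/2$, there is no collective oscillation, bistability or chaos. For every $D<K_0/2$, a mixed population with a positive coupling-frequency correlation can remain collectively active (Theorem 1).

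The main step is a sharp bound on the response of one rotator in an arbitrary time-dependent field (Theorem 2). Three known ideas enter. The noiseless motion acts by Möbius maps [19]. The Bloch seminorm is invariant under these maps [20]. A response can be bounded by a fluctuation [21]. The new ingredient is a Bloch norm weighted by relative entropy. It obeys a maximum principle in which the drive does not appear, and its decay rate contains the Fisher information of the phase distribution. This additional decay compensates for the enhanced response of a nonuniform state.

Section 2 introduces the model, and Sec. 3 states the theorems. Section 4 constructs the norm and Sec. 5 proves the response bound. Section 6 returns to populations, and Sec. 7 concludes. The appendices contain elementary estimates and other forms of coupling.

## 2 Model

Following [9], we consider phases obeying
$$
\dot\phi_i=\omega_i-a\sin\phi_i+\frac{K_i}{N}\sum_{j=1}^N\sin(\phi_j-\phi_i)+\xi_i(t). \tag{1}
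$$
The $\xi_i$ are independent Gaussian white noises with correlation $2D\,\delta(t-t')$, where $D>0$, and $a\ge0$. Unit $i$ is excitable if $|\omega_i|<a$ and self-oscillatory if $|\omega_i|>a$.

The pairs $(\omega_i,K_i)$ are drawn from a probability distribution $P$ on $\mathbb R\times[0,\infty)$. We denote averages over $P$ by $\langle\!\langle\cdot\rangle\!\rangle$ and assume only that
$$K_0=\langle\!\langle K\rangle\!\rangle<\infty .$$
All results concern the mean-field equation that describes (1) for $N\to\infty$.

## 3 Mean-field theory

Put $w=e^{i\phi}$. Densities and integrals without limits refer to the measure $d\phi/2\pi$. For a density $p$ we write $\langle F\rangle=\int Fp$ and $\rho_n=\langle w^n\rangle$. A rotator in a continuous complex field $h(t)$ obeys
$$
\partial_tp=D\,\partial_\phi^2p-\partial_\phi(vp),\qquad v=\omega+\operatorname{Im}\big(h(t)\bar w\big), \tag{2}
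$$
or equivalently
$$
\dot\rho_n=n\Big[(i\omega-nD)\rho_n+\tfrac12\big(h\rho_{n-1}-\bar h\rho_{n+1}\big)\Big]. \tag{3}
$$

We use the following standard facts about this linear equation, cf. [22]. Every initial probability measure gives a unique solution. It depends weakly continuously on that measure and is positive and smooth for $t>0$. Here *smooth* means $C^1$ in $t$ with values in $C^\infty$. If $h$ is bounded, the densities at times $t\ge1$ have a positive lower bound and lie in a compact set of continuous functions. The lower bound and the compact set depend only on $D$, $\omega$ and the bound on $h$.

A *solution of the mean-field equation* is a measurable family $p(t|\omega,K)$ of solutions of (2) with
$$
h=a+KZ(t),\qquad Z(t)=\langle\!\langle\rho_1(t|\omega,K)\rangle\!\rangle. \tag{4}
$$
Families that agree $P$-almost everywhere are identified. Existence and uniqueness for arbitrary initial data follow from Lemma 2 below.

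To measure distances we use the Möbius maps
$$
g_\beta(w)=\frac{w-\beta}{1-\bar\beta w}=-\beta+(1-|\beta|^2)\sum_{n\ge1}\bar\beta^{\,n-1}w^n,\qquad|\beta|<1, \tag{5}
$$
and set
$$
d(p,\tilde p)=\sup_{|\beta|<1}\Big|\int g_\beta\,(\tilde p-p)\Big|\le2,\qquad \Delta=\langle\!\langle d(p,\tilde p)\rangle\!\rangle .
$$
Taking $\beta=0$ gives $|\tilde\rho_1-\rho_1|\le d$, and Cauchy's estimate gives $|\tilde\rho_n-\rho_n|\le2nd$. Thus $\Delta$ controls the mean field and every Fourier mode.

**Theorem 1.** *Let $D>0$ and $a\ge0$.*

*(i) If $K_0\le2D$, the mean-field equation has exactly one stationary solution, and every solution converges to it in the distance $\Delta$.*

*(ii) If $K_0<2D$, any two solutions satisfy*
$$
\Delta(t)\le2M\,e^{-Dt/(2M)}\,\Delta(0),\qquad M=2+\frac{64}{(2-K_0/D)^2}. \tag{6}
$$

*(iii) For every $K_0>2D$ there is a distribution $P$ with mean coupling $K_0$ and a solution for which $Z(t)$ does not converge. If $a>0$, half of the units can be taken excitable and half self-oscillatory. If $a=0$, the distribution of $K$ can be any distribution on $[0,\infty)$ with mean $K_0$.*

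**Theorem 2.** *Let $p$ and $\tilde p$ solve (2) with the same $\omega$ and $D$ and with arbitrary continuous fields $h$ and $h+\eta$. Let $d_0$ be the distance between their initial measures. Then, for every $T>0$,*
$$
\Big|\int_0^T\operatorname{Re}\big[\bar\eta\,(\tilde\rho_1-\rho_1)\big]dt\Big|\le\frac1{2D}\int_0^T|\eta|^2dt+d_0\int_0^Te^{-Dt}|\eta|\,dt. \tag{7}
$$

Neither field has to be small or slow. By (3), $1/(2D)$ is the response of the uniform state to a weak resonant field $\eta\propto e^{i\omega t}$ at $h=0$, so the constant is optimal.

In the proofs we measure time in units of $1/D$ and thus set $D=1$.

## 4 Fourier series expansion and a Möbius-invariant norm

Write $\beta=qe^{i\theta}$, with $\theta=0$ if $q=0$, and put
$$
b=\log\frac{1+q}{1-q},\qquad C=\cosh b=\frac{1+q^2}{1-q^2},\qquad S=\sinh b=\frac{2q}{1-q^2}.
$$
The Jacobian of $g_\beta$ on the circle is
$$
J_\beta=\frac{1-q^2}{|1-\bar\beta w|^2}=C+S\operatorname{Re}(e^{-i\theta}g_\beta). \tag{8}
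$$
For a smooth positive density $p$ define
$$
H=\langle\log p\rangle,\qquad H_\beta=\langle\log(p/J_\beta)\rangle,\qquad I=\langle(\partial_\phi\log p)^2\rangle .
$$
Here $I$ is the Fisher information, and $H_\beta$ is the value of $H$ for the image of $p$ under $g_\beta$. Finally, define $m$ and real numbers $x,y$ by
$$
m=\langle g_\beta\rangle=e^{i\theta}(-y+ix),\qquad x^2+y^2\le1 .
$$
Let $L=\partial_\phi^2+v\partial_\phi$, so that (2) reads $\partial_tp=L^*p$.

**Lemma 1.** *Let $\kappa\in\{0,\frac14\}$ and let $p$ be a smooth positive solution of (2) on $[0,T]$. Let $\sigma$ be a smooth real function with $\int\sigma=0$ and $\partial_t\sigma=L^*\sigma+F$. Then*
$$
\mathcal N(t)=\max_{|\beta|<1}\ e^{\kappa H_\beta}\Big|\int g_\beta\,\sigma\Big|
$$
*is Lipschitz. For almost every $t$ with $\mathcal N(t)>0$, each maximizer $\beta$ satisfies*
$$
\dot{\mathcal N}\le-(\Gamma_\kappa+\kappa I)\,\mathcal N+e^{\kappa H_\beta}\Big|\int g_\beta F\Big|,\qquad\Gamma_\kappa=(C-\kappa Sy)^2-\kappa^2S^2x^2. \tag{9}
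$$

*Proof.* With $\sigma_n=\int w^n\sigma$, set
$$
u(\beta)=\sum_{n\ge1}\bar\sigma_n\beta^{n-1},\qquad V(\beta)=2\operatorname{Re}\sum_{n\ge1}\frac{\bar\rho_n\beta^n}{n}.
$$
By (5) and (8), the function being maximized is $e^Q$, where
$$
Q=\log|u|+(1-\kappa)\log(1-q^2)-\kappa V+\kappa H .
$$
The functions $u$, $V$ and their time derivatives are bounded. Hence the maximum is attained and $\mathcal N$ is Lipschitz. Where $\mathcal N$ is positive and differentiable, $\dot{\mathcal N}=\partial_te^Q$ at any maximizer. This derivative is a sum of contributions from the source, the drift and the diffusion.

The source contributes at most the last term of (9).

The drift $v$ is the vector field $\dot w=i\omega w+(h-\bar hw^2)/2$, which generates automorphisms of the disk. Let $\mathcal M$ be such an automorphism. Then $g_\beta\circ\mathcal M$ is a unimodular multiple of $g_{\mathcal M^{-1}\beta}$. Transporting both $p$ and $\sigma$ by $\mathcal M$ therefore replaces $Q(\beta)$ by $Q(\mathcal M^{-1}\beta)$. So the drift contributes a directional derivative of $Q$ in $\beta$, which vanishes at a maximizer.

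The diffusion gives $\partial_tu=-(1+\beta\partial_\beta)^2u$, $\partial_tV=\partial_\theta^2V$ and $\dot H=-I$. Its contribution to $\partial_tQ$ is thus
$$
\partial_\theta^2Q-\operatorname{Re}\big[(1+\beta u'/u)^2\big]-\kappa I .
$$
At a maximizer $\partial_\theta^2Q\le0$, and the complex derivative $\partial_\beta Q$ vanishes. Together with (5), the second condition yields
$$
1+\frac{\beta u'}u=1+\frac{2(1-\kappa)q^2}{1-q^2}+2\kappa\sum_{n\ge1}\bar\rho_n\beta^n=C+\frac{2\kappa\beta\bar m}{1-q^2}=C-\kappa S(y+ix).
$$
The real part of its square is $\Gamma_\kappa$. ∎

The case $\kappa=0$ gives a first estimate that is uniform in the drive.

**Lemma 2.** *In the setting of Theorem 2, with $D=1$, the distance $d(t)=d(p(t),\tilde p(t))$ satisfies*
$$
d(t)^2\le e^{-t}d_0^2+4\int_0^te^{-(t-t')}|\eta(t')|^2dt'. \tag{10}
$$
*If $\eta=0$, then $d(t)\le e^{-t}d_0$.*

*Proof.* Suppose first that the initial data are smooth and positive. Apply Lemma 1 with $\kappa=0$, $\sigma=\tilde p-p$ and $F=-\partial_\phi(\operatorname{Im}(\eta\bar w)\tilde p)$. Since $J_\beta\le2C$, we get $\dot d\le-C^2d+2C|\eta|$. As $C\ge1$, this proves the claim for $\eta=0$. In general it gives $\frac{d}{dt}d^2\le-d^2+4|\eta|^2$, and hence (10).

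For general initial data, convolve both with a narrow heat kernel. This does not increase $d_0$, because $d$ is convex and invariant under rotations. Then pass to the limit for each fixed $\beta$. ∎

Consider the map that sends a continuous input $Z$ with $|Z|\le1$ to the resulting mean field in (4). By (10), it is a contraction in the supremum norm on $[0,T]$ whenever $2K_0\sqrt T<1$. Iterating in time gives existence and uniqueness for the mean-field equation.

## 5 Response of a single driven rotator

From now on $\kappa=\frac14$. We write $\Gamma=\Gamma_{1/4}$ and $\gamma=\Gamma+I/4$, which is positive because $S<C$. We also fix $\varepsilon=1/5000$. For $\eta\in\mathbb C$ let
$$
A=\operatorname{Re}(\eta\bar w),\qquad B=\operatorname{Im}(\eta\bar w),\qquad A^2+B^2=|\eta|^2 .
$$
The additional field $\eta$ exerts the torque $B$, and (7) concerns the response of $A$. The next lemma compares the decay rate in (9) with the source that we shall use.

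**Lemma 3.** *For every smooth positive density $p$, every $\beta$ and every $\eta$,*
$$
\Big(e^{H_\beta/4}\,|\langle(g_\beta-m)A\rangle|+\tfrac12e^{-H/4}|\eta|\Big)^2\le2\gamma\,\big(1-\varepsilon|\rho_1|^2\big)\langle A^2\rangle. \tag{11}
$$

*Proof.* By concavity, $\log(C+S\xi)\ge b\xi$ for $|\xi|\le1$. Hence (8) gives $H_\beta\le H+by$, that is,
$$
e^{H_\beta/4}\le e^{H/4}W,\qquad W=e^{by/4}.
$$

Introduce the function
$$
\tau=\bar w\,(2+i\,\partial_\phi\log p).
$$
Integration by parts gives $\langle F\tau\rangle=\langle\bar w(F-i\partial_\phi F)\rangle$ for every smooth $F$. Consequently
$$
\langle A\tau\rangle=\bar\eta,\qquad\langle w^n\bar\tau\rangle=(1-n)\rho_{n+1}. \tag{12}
$$
Also $\langle|\tau|^2\rangle=4+I$. Set
$$
X=\alpha\,e^{H/4}W(g_\beta-m)+\tfrac12e^{-H/4}\tau,
$$
where $|\alpha|=1$ is chosen so that the two terms of $\langle AX\rangle$ have the same argument. The left side of (11) is then at most
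$$|\langle AX\rangle|^2\le\langle A^2\rangle\langle|X|^2\rangle .$$

Expanding the square and using (5) and (12), we find $\langle|X|^2\rangle\le T_1+T_2+T_3$, where
$$
\begin{aligned}
T_1&=e^{H/2}W^2(1-x^2-y^2)+e^{-H/2}(1+I/4),\\
T_2&=W\,|m+\beta|\,|\rho_1|,\\
T_3&=W(1-q^2)\sum_{j\ge1}j\,q^j|\rho_{j+2}| .
\end{aligned} \tag{13}
$$
Appendix B shows by elementary estimates that
$$
T_1+T_2+T_3\le2\gamma-\frac{S^2+I}{800}. \tag{14}
$$
Moreover $2\gamma\le\frac{25}8C^2+\frac I2\le4(1+S^2+I)$, and $I\ge2|\rho_1|^2$ by Appendix A. Therefore
$$
\frac{\langle|X|^2\rangle}{2\gamma}\le1-\frac{I}{3200(1+I)}\le1-\frac{|\rho_1|^2}{4800},
$$
which proves (11). ∎

**Lemma 4.** *Let $p$ be a smooth positive solution of (2) on $[0,T]$ and let $\eta(t)$ be continuous. Let $f$ solve $\partial_tf+Lf=-A$ with $f(T)=0$. Then*
$$
\int_0^T\langle(\partial_\phi f)^2\rangle\,dt\le\int_0^T\big(1-\varepsilon|\rho_1|^2\big)\langle A^2\rangle\,dt. \tag{15}
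$$

*Proof.* Let $\sigma$ solve $\partial_t\sigma=L^*\sigma+(A-\langle A\rangle)p$ with $\sigma(0)=0$. Taking $\beta=0$ in the definition of $\mathcal N$ gives $\int A\sigma\le|\eta|e^{-H/4}\mathcal N$.

Let $Y$ be the expression in parentheses on the left of (11), evaluated at a maximizer. By Lemmas 1 and 3, for almost every $t$,
$$
\frac{d}{dt}\mathcal N^2+\int A\sigma\le-2\gamma\mathcal N^2+2\mathcal NY\le\frac{Y^2}{2\gamma}\le\big(1-\varepsilon|\rho_1|^2\big)\langle A^2\rangle .
$$
At times when $\mathcal N=0$ the left side vanishes, so the conclusion holds there too. Since $\mathcal N(0)=0$, the integral $\int_0^T\!\int A\sigma\,dt$ is at most the right side of (15).

With variances and covariances taken under $p$, direct differentiation gives
$$
\frac d{dt}\int f\sigma=\operatorname{Cov}(f,A)-\int A\sigma,\qquad
\frac12\frac d{dt}\operatorname{Var}f=\langle(\partial_\phi f)^2\rangle-\operatorname{Cov}(f,A).
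$$
Integrating both identities and using $\sigma(0)=f(T)=0$, we obtain
$$
\int_0^T\langle(\partial_\phi f)^2\rangle\,dt\le\int_0^T\operatorname{Cov}(f,A)\,dt=\int_0^T\!\!\int A\sigma\,dt. \qquad ∎
$$

The last integral is half the variance of $\int_0^TA\,dt$ along the random trajectory of the rotator. The argument is thus a bound on fluctuations, which we now convert into a bound on the response.

*Proof of Theorem 2.* As in Lemma 2, it suffices to treat smooth positive initial data. For $s\in[0,1]$ let $p^s$ solve (2) with field $h+s\eta$ and initial density $(1-s)p(0)+s\tilde p(0)$. Let $L$, $f$ and $\langle\cdot\rangle_s$ refer to this solution. The derivative $\pi=\partial_sp^s$ satisfies
$$\partial_t\pi=L^*\pi-\partial_\phi(Bp^s).$$
Differentiating $\int f\pi$ in time and integrating over $[0,T]$ gives
$$
\int_0^T\operatorname{Re}(\bar\eta\,\partial_s\rho_1^s)\,dt=\int_0^T\langle B\,\partial_\phi f\rangle_s\,dt+\int f(0)\pi(0).
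$$

The last term equals $\int_0^T\!\int A\chi\,dt$, where $\partial_t\chi=L^*\chi$ and $\chi(0)=\tilde p(0)-p(0)$. By Lemma 2 its modulus is at most $d_0\int_0^Te^{-t}|\eta|\,dt$.

For the other term we use $2|B\,\partial_\phi f|\le B^2+(\partial_\phi f)^2$, then Lemma 4, and finally $A^2+B^2=|\eta|^2$. Integration over $s$ yields
$$
\Big|\int_0^T\operatorname{Re}[\bar\eta(\tilde\rho_1-\rho_1)]dt\Big|
+\frac\varepsilon2\int_0^1\!\!\int_0^T|\rho_1^s|^2\langle A^2\rangle_s\,dt\,ds
\le\frac12\int_0^T|\eta|^2dt+d_0\int_0^Te^{-t}|\eta|\,dt. \tag{16}
$$
Dropping the second term on the left gives (7). ∎

## 6 Mixed populations of excitable and self-oscillatory elements

We prove the three parts of Theorem 1, still with $D=1$.

### 6.1 Above the threshold

Take two solutions and put $z=\tilde Z-Z$. Units with coupling $K$ feel the field difference $\eta=Kz$. Dividing (7) by $K$ gives
$$
\Big|\int_0^T\operatorname{Re}[\bar z(\tilde\rho_1-\rho_1)]dt\Big|\le\frac K2\int_0^T|z|^2dt+d_0\int_0^Te^{-t}|z|\,dt. \tag{17}
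$$
For $K=0$ this follows from Lemma 2. The coefficient $K/2$ is linear in $K$ and independent of $\omega$, which is why correlations drop out. Averaging over $P$ and using the Cauchy–Schwarz inequality,
$$
\int_0^T|z|^2dt\le\frac{K_0}2\int_0^T|z|^2dt+\frac{\Delta(0)}{\sqrt2}\Big(\int_0^T|z|^2dt\Big)^{1/2}.
$$
For $K_0<2$ it follows that $\int_0^\infty|z|^2dt\le2\Delta(0)^2/(2-K_0)^2$.

Taking the square root of (10), averaging and squaring gives
$$
\Delta(t)^2\le2e^{-t}\Delta(0)^2+8K_0^2\int_0^te^{-(t-t')}|z(t')|^2dt'. \tag{18}
$$
Any time $t_0$ can serve as the initial time, so these two estimates imply
$$
\sup_{t\ge t_0}\Delta(t)^2\le M\Delta(t_0)^2,\qquad E(t_0):=\int_{t_0}^\infty\Delta^2dt\le M\Delta(t_0)^2. \tag{19}
$$

We conclude by Datko's argument [23]. The second inequality says that $E\le-M\dot E$, so $E(t)\le Me^{-t/M}\Delta(0)^2$. For $t\ge1$, the first inequality then gives
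$$\Delta(t)^2\le ME(t-1)\le M^2e^{-(t-1)/M}\Delta(0)^2 .$$
For $t\le1$ it gives $\Delta(t)^2\le M\Delta(0)^2$. This proves (6), and hence part (ii).

### 6.2 The stationary state and the threshold itself

For a constant field, (2) has a unique stationary density, which depends continuously on the field. Thus (4) defines a continuous map of the closed unit disk into itself. By Brouwer's theorem it has a fixed point $Z_*$, which yields a stationary solution. For $K_0<2$, part (i) now follows from (ii).

Let $K_0=2$, and compare an arbitrary solution with this stationary one, so that $z=Z-Z_*$. After a shift of time all densities are smooth and positive. We repeat the averaging of Sec. 6.1 with (16) in place of (7). The terms $\int|z|^2$ cancel, and since $d_0\le2$ and $|z|\le2$ we are left with
$$
\frac\varepsilon2\Big\langle\!\!\Big\langle K\int_0^1\!\!\int_0^\infty|\rho_1^s|^2\,\big\langle(\operatorname{Re}z\bar w)^2\big\rangle_s\,dt\,ds\Big\rangle\!\!\Big\rangle\le4 .
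$$

Fix $(\omega,K)$ with $K>0$ for which the double integral is finite. The fields $h^s=a+K(Z_*+sz)$ are bounded, so $p^s\ge\vartheta>0$ for $t\ge1$. This gives $\langle(\operatorname{Re}z\bar w)^2\rangle_s\ge\vartheta|z|^2/2$ and $|\rho_2^s|\le1-\vartheta$. In particular, $z\rho_1^s$ is square integrable in time for almost every $s$.

By (3), each Fourier mode is Lipschitz in time. By dominated convergence, $z$ is uniformly continuous. Hence $z\rho_1^s\to0$ as $t\to\infty$ for almost every $s$.

Suppose that $|z(t_j)|$ stays bounded away from zero along a sequence $t_j\to\infty$. Then $\rho_1^s\to0$ uniformly on intervals of fixed length around the $t_j$. By (3), $\dot\rho_1^s$ is uniformly continuous, so $\dot\rho_1^s(t_j)\to0$ as well. Equation (3) with $n=1$ now gives, at the times $t_j$,
$$
\vartheta|h^s|\le|h^s-\bar h^s\rho_2^s|\to0 .
$$
Using this for two different values of $s$ yields $z(t_j)\to0$, a contradiction.

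Thus $z\to0$, and $\Delta\to0$ by (18). Since every solution converges to the chosen stationary solution, there is no other. This proves part (i).

### 6.3 Below the threshold

Let $K_0>2$ and put
$$\Psi(\lamb)=\frac{\int\cos\phi\,e^{\lambda\cos\phi}}{\int e^{\lambda\cos\phi}} .$$
This function is real analytic and Lipschitz, with $\Psi(0)=0$, $\Psi'(0)=\frac12$ and $\Psi<1$.

Suppose $a=0$, and give all units the frequency $1$. The equation $r=\langle\!\langle\Psi(Kr)\rangle\!\rangle$ has a root in $(0,1)$, because its right side has slope $K_0/2>1$ at zero. The densities proportional to $e^{Kr\cos(\phi-t)}$ form a solution with $Z=re^{it}$.

Now suppose $a>0$. Take two equal subpopulations with
$$
0<\omega_1<a,\quad K_1=0,\qquad\qquad\omega_2>a,\quad K_2=2K_0 .
$$
Frequencies and couplings are positively correlated. We show that $Z$ need not converge if $\omega_2$ is large.

Put the excitable units in their stationary state, with first moment $z_1$. If $z_2$ is the first moment of the pacemakers, they feel the field $a'+K_0z_2$, where $a'=a+K_0z_1$ does not depend on $\omega_2$. In the frame rotating at frequency $\omega_2$ they obey (2) with
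$$
\omega=0,\qquad h=K_0\rho_1+a'e^{-i\omega_2t}. \tag{20}
$$

Without the last term this is the noisy Kuramoto equation. Its free energy $\mathcal F=H-K_0|\rho_1|^2/2$ satisfies $\dot{\mathcal F}=-\langle(\partial_\phi\log p-v)^2\rangle$, so it decreases strictly except at stationary states. These are, up to rotation, proportional to $e^{K_0r\cos\phi}$ with $r=\Psi(K_0r)$. By analyticity they give only finitely many values of $\mathcal F$. Also $\inf\mathcal F<0$, as one sees from $p=1+2r\cos\phi$ with $r$ small.

Choose a level $-\ell\in(\inf\mathcal F,0)$ that is not a stationary value. The set $\mathcal K=\{\mathcal F\le-\ell\}$ of probability measures is nonempty and weakly compact. The unforced time-one map sends it into $\{\mathcal F<-\ell\}$.

For large $\omega_2$, the time-one map of (20) sends $\mathcal K$ into itself, whatever the initial phase of the forcing. Otherwise there would be solutions with $\omega_2\to\infty$ that start in $\mathcal K$ and end outside it. Their fields are uniformly bounded, so along a subsequence each Fourier mode converges uniformly on $[0,1]$. The oscillating term disappears from the integrated form of (3) by the Riemann–Lebesgue lemma. The limit is therefore an unforced solution starting in $\mathcal K$. By compactness the densities at time one converge uniformly, so the limit has $\mathcal F\ge-\ell$ at that time. This is a contradiction.

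Since $H\ge0$, a solution starting in $\mathcal K$ has $|z_2|^2\ge2\ell/K_0$ at all integer times. If $Z$ converged, $z_2$ would have a limit $z_\infty$. Averaging (3) over time in the original frame would then give $\omega_2|z_\infty|\le|a'|+K_0$. For large $\omega_2$ the two bounds are incompatible. This proves part (iii). ∎

## 7 Conclusion

The value $D=K_0/2$, obtained in [9] for identical non-excitable units, is the exact noise level beyond which no population of the form (1) can oscillate collectively or be multistable in the mean-field limit. For the two-population example of [9], where $K_0=4$, these phenomena are excluded for $D\ge2$ at all frequency and coupling mismatches. For identical units, a pinning field of any strength never lowers the critical coupling below $2D$, in agreement with the second-order result of [18].

The threshold is optimal over all populations. A particular population may lose its collective behavior at weaker noise, and we have not located that point or the bifurcations below it. Finite populations, phase lags and higher harmonics are not covered.

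## Appendix A: Entropy and Fisher information on the circle

For every smooth positive density,
$$
|\rho_n|^2\le\frac I{2n^2},\qquad 1\le e^H\le1+\tfrac7{10}I. \tag{21}
$$
We derive these bounds from the logarithmic Sobolev inequality on the circle [24], which states that $H\le I/2$.

The variational formula for entropy and the bound $\int e^{\lambda\cos\phi}\le e^{\lambda^2/4}$ give $H\ge\lambda|\rho_1|-\lambda^2/4$. Hence $|\rho_1|^2\le H\le I/2$.

For general $n$, average $p$ over rotations by multiples of $2\pi/n$. This preserves $\rho_n$ and, by convexity, does not increase $I$. The result has the form $\hat p(n\phi)$, where $\hat p$ has first moment $\rho_n$ and Fisher information at most $I/n^2$. This proves the first bound.

For the second, let $p$ evolve by $\partial_tp=\partial_\phi^2p$. As in [25],
$$
\dot H=-I,\qquad\dot I=-2\langle(\partial_\phi^2\log p)^2\rangle\le-2I^2,
$$
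where the inequality uses $\langle\partial_\phi^2\log p\rangle=-I$. Therefore $H(0)-H(t)\le\frac12\log(1+2tI(0))$. The logarithmic Sobolev inequality gives $H(t)\le e^{-2t}H(0)$. Taking $2t=\log2<\frac7{10}$ completes the proof of (21).

## Appendix B: Proof of inequality (14)

Put $c=\cosh(b/2)$. Then
$$q=\tanh(b/2),\qquad c^2q^2=c^2-1,\qquad S^2=4c^2(c^2-1).$$
We use the convexity bound $e^{\lambda y}\le\cosh\lambda+y\sinh\lambda$, valid for $|y|\le1$.

**The term $T_1$.** Let $U=W^2(1-x^2-y^2)$. By the convexity bound and the Cauchy–Schwarz inequality,
$$
\sqrt U\le\sqrt{1-y^2}\,\cosh\tfrac b4+|y|\sinh\tfrac b4\le\sqrt c .
$$
Write $e^{H/2}=1+\delta$ with $\delta\ge0$. Then
$$
\delta(U-1)\le\delta(c-1)\le\frac{\delta^2}{16}+4(c-1)^2\le\frac{\delta^2}{16}+\frac{S^2}8,
$$
where the last step uses $c^2\ge4(c-1)$ and $c+1\ge2$. Hence
$$
T_1\le1+U+\frac{S^2}8+\frac{\delta^2}{1+\delta}+\frac{\delta^2}{16}+\frac I{4(1+\delta)} .
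$$

The last three terms sum to at most $13I/48$ precisely when $\delta^2(51+3\delta)\le I(1+13\delta)$. By (21), $I\ge\frac{10}7\delta(2+\delta)$, so it suffices that $109\delta^2-87\delta+20\ge0$. This holds because $87^2<4\cdot109\cdot20$. Thus
$$
T_1\le1+U+\frac{S^2}8+\frac{13}{48}I. \tag{22}
$$

**The term $T_2$.** By Young's inequality and (21),
$$
T_2\le\tfrac34W^2|m+\beta|^2+\tfrac13|\rho_1|^2\le\tfrac34W^2|m+\beta|^2+\frac I6. \tag{23}
$$

**The term $T_3$.** We have
$$
(1-q)\sum_{j\ge1}\frac{j\,q^j}{j+2}=q\sum_{n\ge0}\frac{2q^n}{(n+2)(n+3)}\le\frac q{3\sqrt{1-q}} .
$$
Indeed, the two power series being compared have the same first coefficient, and their ratios of successive coefficients satisfy $\frac{n+2}{n+4}\le\frac{n+1/2}{n+1}$. Using (21) and $W\le e^{b/4}$, we get
$$
T_3\le\frac{[(1+q)^9(1-q)]^{1/4}}{6\sqrt2}\,S\sqrt I\le\frac3{10}S\sqrt I. \tag{24}
$$
Here the expression in square brackets is largest at $q=4/5$, where it is less than $40$.

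**Comparison with $\Gamma$.** Since $|m+\beta|^2=(q-y)^2+x^2$, we have $U+\frac34W^2|m+\beta|^2=W^2R$ with
$$
R=1+\tfrac34q^2-\tfrac32qy-\tfrac14(x^2+y^2)\ge0 .
$$
We claim that
$$
1+W^2R\le2\Gamma-\frac{S^2}2. \tag{25}
$$

If $y<0$, then $W\le1$ and $R\le1+3q^2\le1+\frac34S^2$. Also $2\Gamma\ge2C^2-S^2/8=2+\frac{15}8S^2$, so (25) holds.

If $y\ge0$, then $W^2\le c(1+qy)$ and $R\le1+\frac34q^2$. Therefore
$$
(1+qy)R\le1+\tfrac34q^2-\tfrac14y^2+qy\big(\tfrac34q^2-\tfrac12\big)\le1+q^2-\tfrac14y^2 .
$$
Since $c(1+q^2)-1=(c-1)+(c^2-1)/c\le\frac32(c^2-1)\le\frac38S^2$, this gives
$$
W^2R\le1+\tfrac38S^2-\tfrac14y^2 .
$$
On the other hand, $x^2\le1-y^2$ implies
$$
2\Gamma+\tfrac14y^2\ge2+\tfrac78S^2+\big(\tfrac12Cy-S\big)^2 .
$$
The last two displays prove (25).

**Summation.** Adding (22)–(24) and using (25), we obtain
$$
T_1+T_2+T_3\le2\Gamma+\frac I2-\Big(\frac38S^2+\frac I{16}-\frac3{10}S\sqrt I\Big).
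$$
The expression in parentheses is at least $(S^2+I)/800$, because
$$\Big(\frac38-\frac1{800}\Big)\Big(\frac1{16}-\frac1{800}\Big)>\Big(\frac3{20}\Big)^2 .$$
Since $2\Gamma+I/2=2\gamma$, this is (14). ∎

## Appendix C: External forcing and other forms of coupling

The authors of [9] propose studying coupling strengths placed inside the sum, and repulsive interactions. Estimate (6) extends to both.

Label the units by a variable $\lambda$ with distribution $P$. Let each have a frequency $\omega_\lambda$ and a continuous complex forcing $a_\lambda(t)$. Then any two solutions satisfy (6) in each of the following settings. In the arguments we again take $D=1$.

**(a) Inner and outer weights of either sign.** Let $h_\lambda=a_\lambda(t)+K_\lambda\langle\!\langle G\rho_1\rangle\!\rangle$ with real $K$ and $G$. Assume $\langle\!\langle|G|\rangle\!\rangle<\infty$ and $K_0:=\langle\!\langle|KG|\rangle\!\rangle<2D$, and put $\Delta=\langle\!\langle|G|d\rangle\!\rangle$.

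Inequality (17) holds with $|K|$ in place of $K$ and with $z=\langle\!\langle G(\tilde\rho_1-\rho_1)\rangle\!\rangle$. Multiply it, and the square root of (10), by $|G|$ before averaging. The rest of Sec. 6.1 is unchanged.

**(b) Positive semidefinite kernels.** Let $h_\lambda=a_\lambda(t)+(\mathcal W\rho_1)_\lambda$, where $\mathcal W$ is an integral operator on $L^2(P)$ with a bounded real symmetric kernel. Assume that $\mathcal W$ is positive semidefinite with norm $K_0<2D$, and put $\Delta=\langle\!\langle d^2\rangle\!\rangle^{1/2}$.

The field difference $\eta=\mathcal W(\tilde\rho_1-\rho_1)$ satisfies
$$\langle\!\langle|\eta|^2\rangle\!\rangle\le K_0\operatorname{Re}\langle\!\langle\bar\eta(\tilde\rho_1-\rho_1)\rangle\!\rangle .$$
Averaging (7) therefore gives
$$\int_0^\infty\langle\!\langle|\eta|^2\rangle\!\rangle\,dt\le\frac{2K_0^2\,\Delta(0)^2}{(2-K_0)^2}.$$
Averaging (10) then gives (19), and (6) follows as before.

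## References

1. L. Glass, Nature **410**, 277 (2001).
2. B. Lindner, J. García-Ojalvo, A. Neiman, L. Schimansky-Geier, Phys. Rep. **392**, 321 (2004).
3. S. Shinomoto, Y. Kuramoto, Prog. Theor. Phys. **75**, 1105 (1986).
4. H. Sakaguchi, S. Shinomoto, Y. Kuramoto, Prog. Theor. Phys. **79**, 600 (1988).
5. M. A. Zaks, A. B. Neiman, S. Feistel, L. Schimansky-Geier, Phys. Rev. E **68**, 066206 (2003).
6. C. J. Tessone, A. Scirè, R. Toral, P. Colet, Phys. Rev. E **75**, 016203 (2007).
7. J. Gómez-Gardeñes, S. Gómez, A. Arenas, Y. Moreno, Phys. Rev. Lett. **106**, 128701 (2011).
8. X. Zhang, X. Hu, J. Kurths, Z. Liu, Phys. Rev. E **88**, 010802(R) (2013).
9. B. Sonnenschein, T. K. DM. Peron, F. A. Rodrigues, J. Kurths, L. Schimansky-Geier, Eur. Phys. J. B **87**, 182 (2014).
10. H. Sakaguchi, Prog. Theor. Phys. **79**, 39 (1988).
11. S. H. Strogatz, R. E. Mirollo, J. Stat. Phys. **63**, 613 (1991).
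12. G. Giacomin, K. Pakdaman, X. Pellegrin, Nonlinearity **25**, 1247 (2012).
13. H. Dietert, J. Math. Pures Appl. **105**, 451 (2016).
14. F. J. Dyson, E. H. Lieb, B. Simon, J. Stat. Phys. **18**, 335 (1978).
15. R. Bauerschmidt, T. Bodineau, J. Funct. Anal. **276**, 2582 (2019).
16. G. Giacomin, K. Pakdaman, X. Pellegrin, C. Poquet, SIAM J. Math. Anal. **44**, 4165 (2012).
17. A. Durmus, A. Eberle, A. Guillin, K. Schuh, arXiv:2201.07652 (2022).
18. B. Bertoli, B. D. Goddard, G. A. Pavliotis, arXiv:2603.18185 (2026).
19. S. A. Marvel, R. E. Mirollo, S. H. Strogatz, Chaos **19**, 043104 (2009).
20. J. Arazy, S. D. Fisher, J. Peetre, J. Reine Angew. Math. **363**, 110 (1985).
21. A. Dechant, S.-i. Sasa, Proc. Natl. Acad. Sci. USA **117**, 6430 (2020).
22. D. G. Aronson, Ann. Scuola Norm. Sup. Pisa **22**, 607 (1968).
23. R. Datko, SIAM J. Math. Anal. **3**, 428 (1972).
24. F. B. Weissler, J. Funct. Anal. **37**, 218 (1980).
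25. C. Villani, IEEE Trans. Inform. Theory **46**, 1695 (2000).
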